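\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\langle}
\newcommand{\rin}{\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\intr}{\mathrm{int}\,}

\begin{document}

\title[Satisfying Most Constraints]{Satisfying Most of $m$ Conic Constraints \\ By Solving About $m^{1/3}$ Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stochastic convex feasibility problem as posed by Renegar and Zhou, a proportion $\Gamma$ of the constraints may go unsatisfied. We show that this allowance lowers the exponent in the complexity bound for interior-point methods. Given a strictly feasible system of $m$ conic constraints, each having a self-concordant barrier with parameter at most $\nu$, a deterministic algorithm satisfies all but $\Gamma m$ of them by solving $\tilde O((\nu^2 m/\Gamma)^{1/3})$ weighted least-squares problems. The hidden factor is polylogarithmic in $m$, $\nu$, $1/\Gamma$ and a given bound on a condition number. The classical bound, for satisfying every constraint, is $\tilde O(\sqrt{\nu m})$. For a feasible family of Lipschitz convex constraints $f_\omega(x)\le 0$ in $n$ variables, equipped with such barriers and drawn from any distribution $P$, it follows that $\tilde O(n^{1/3}(\nu/\Gamma)^{2/3})$ linear systems suffice to obtain $P\{\omega \mid f_\omega(x)\le\epsilon\}\ge 1-\Gamma$ with high confidence, the dependence on $1/\epsilon$ being polylogarithmic. For linear inequalities and fixed $\Gamma\le 1/2$, we prove that $m^{1/3}$ is optimal, up to logarithms, among deterministic algorithms that access the constraint matrix only through weighted least squares and matrix-vector products.
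\end{abstract}

\maketitle

\section{{\bf Introduction}}

Let $f_\omega$ ($\omega\in\Omega$) be convex functions on $\R^n$, indexed by a probability space $(\Omega,\mathcal F,P)$, and suppose the constraints $f_\omega(x)\le 0$ have a common solution. Renegar and Zhou \cite{RZ} proposed judging an algorithm by the effort it takes to reach a point $x$ for which
\begin{equation}\label{goal}
 P\{\omega\mid f_\omega(x)\le\epsilon\}\ \ge\ 1-\Gamma .
\end{equation}
They showed that with minibatches of size about $1/\Gamma$, a subgradient method does so in $O((MR/\epsilon)^2)$ expected iterations. Here $M$ is a Lipschitz constant and $R$ is the initial distance to the feasible set.

When $MR/\epsilon$ is large, one wants it to enter only through its logarithm. The usual recipe is to sample $m$ constraints, roughly $n/\Gamma$ of them \cite{CC}, and hand these to an interior-point method. If each constraint has a barrier with parameter $\nu$, the method solves $\tilde O(\sqrt{\nu m})$ linear systems, one after another \cite{Ren,NN}.\footnote{The notation $\tilde O$ hides factors that are polylogarithmic in all parameters, including the accuracy and the conditioning. The theorems display these factors, and $O$ hides only absolute constants.} For linear inequalities the count can be reduced to $\tilde O(\sqrt n)$ \cite{LS}. In this recipe the allowance $\Gamma$ serves only to make the problem finite. Once the sample is drawn, every constraint in it is enforced.

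We ask whether (\ref{goal}) has more to offer, that is, whether permission to violate one percent of the constraints can speed up Newton's method itself. It can. For fixed $\nu$ and $\Gamma$, the square root is replaced by a cube root. Ordinary least-squares solves remain the unit of cost, conditioning still enters polylogarithmically, and no structure or randomness is asked of the data.

The reason can be sketched in a few lines. An interior-point step that changes the path parameter by the factor $1+\eta$ has squared length about $\eta^2m$. The classical method takes $\eta\approx 1/\sqrt m$, because all of that length might fall on a single constraint. Whatever $\eta$ is, however, only $O(\eta^2m)$ constraints can receive a large share. We cap the movement of those constraints and give up on satisfying them. Over $\tilde O(1/\eta)$ steps this loses $\tilde O(\eta m)$ constraints, so $\eta$ can be nearly as large as $\Gamma$. A capped step is no longer given by one linear system, but it can be computed with $\tilde O((\eta^2m)^{1/3})$ of them. The total is $\tilde O((m/\Gamma)^{1/3})$.

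Each of the next three sections is built around one theorem. Section \ref{leniency} treats finite conic systems, Section \ref{sampling} treats general distributions, and Section \ref{optimality} gives the lower bound. Earlier work, and the limits of each result, are discussed in the remarks that follow its statement.

\section{{\bf Leniency}}\label{leniency}

For $i=1,\dots,m$, let $E_i$ be a Euclidean space, and let $K_i\subset E_i$ be a closed convex cone that has nonempty interior and contains no line. Let $A_i:\R^n\to E_i$ be linear. The system to be solved is
\[ A_iz\in\intr K_i\qquad(i=1,\dots,m). \]
When every $K_i$ is a half-line, this is a homogeneous system of strict linear inequalities. We are given points $e_i\in\intr K_i$, and a number $\kappa\ge1$ such that some (unknown) point $z^*$ satisfies
\begin{equation}\label{kappa}
 A_iz^*-e_i\in K_i\quad\text{and}\quad \kappa e_i-A_iz^*\in K_i\qquad(i=1,\dots,m).
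\end{equation}
Such a $\kappa$ exists exactly when the system has a solution. It serves as the condition number.

We are also given, for each $K_i$, a logarithmically homogeneous self-concordant barrier $F_i$ with parameter at most $\nu$, where $\nu\ge1$. We use the following standard facts (\cite[Ch.~2]{NN}, \cite[Ch.~5]{Nes}). Let $F$ be self-concordant with positive definite Hessians, let $\|h\|_s:=\lin\nabla^2F(s)h,h\rin^{1/2}$, and let $\|\cdot\|_s^*$ be the dual norm.
\begin{enumerate}
\item[(S1)] If $r=\|h\|_s<1$, then $s+h$ is in the domain of $F$, we have $\|\cdot\|^*_{s+h}\le\frac1{1-r}\|\cdot\|_s^*$, and
$\|\nabla F(s+h)-\nabla F(s)-\nabla^2F(s)h\|_s^*\le\frac{r^2}{1-r}$.
\item[(S2)] If the decrement $\lambda=\|\nabla F(s)\|_s^*$ is less than $1$, then the minimizer $s^*$ satisfies $\|s-s^*\|_s\le\frac\lambda{1-\lambda}$, and after a Newton step the decrement is at most $(\frac\lambda{1-\lambda})^2$.
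\item[(S3)] For $F=F_i$ and $s\in\intr K_i$, we have $\|\nabla F(s)\|_s^*\le\sqrt\nu$ and $\lin-\nabla F(s),s\rin\le\nu$. Moreover, $\lin-\nabla F(s),h\rin\ge\|h\|_s$ for all $h\in K_i$.
\end{enumerate}

Our unit of cost is a {\em solve}. Given positive definite operators $D_i$ on $E_i$ and vectors $b_i\in E_i$, a solve returns a minimizer $\xi$ of
\[ \sum_{i=1}^m\lin D_i(A_i\xi-b_i),\,A_i\xi-b_i\rin , \]
along with the vectors $A_i\xi$. This is one linear system of order $n$, of the kind that arises in an iteration of an interior-point method. Our algorithm uses the maps $A_i$ only through solves.

Given $0<\Gamma<1$, set
\[ \Lambda:=\ln\frac{4\nu\kappa}\Gamma,\qquad \eta:=10^{-5}\max\Big\{\frac\Gamma{\nu\Lambda},\frac1{\sqrt{\nu m}}\Big\},\qquad \sigma:=\eta\sqrt\nu,\qquad\delta:=\frac1{30}. \]
Note that $\Lambda>1$ and $10^{-5}/\sqrt m\le\sigma\le10^{-5}$. Let $E:=E_1\times\dots\times E_m$, with Euclidean norm $\|\cdot\|$. For linear maps $B_i:\R^n\to E_i$ and a vector $\rho\in E$, call $(\xi,w)\in\R^n\times E$ a {\em capped step} if
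\begin{enumerate}
\item[(C1)] $\sum_iB_i^T(w_i+\rho_i)=0$,
\item[(C2)] $\max_i\|w_i\|\le3\delta$ and $\|w\|\le6\sigma\sqrt m$,
\item[(C3)] $\|B_i\xi-w_i\|\le\sigma$ for all but at most $18\sigma^2m/\delta^2$ indices $i$.
\end{enumerate}
For comparison, the ordinary Newton step is defined by (C1) together with $w_i=B_i\xi$ for every $i$.
\medskip

\noindent $\mathtt{lenientIPM}$ (Lenient Interior-Point Method)
\begin{enumerate}
\item[0)] Input: $e_1,\dots,e_m$, $\nu$, $\kappa$, $\Gamma$. \\
Initialization: $z=0$, $s_i=e_i$, $y_i=-\nabla F_i(e_i)$.
\item[1)] Let $H_i=\nabla^2F_i(s_i)$, $B_i=H_i^{1/2}A_i$ and $\rho_i=H_i^{-1/2}\big((1-\eta)y_i+\nabla F_i(s_i)\big)$.
\item[2)] Compute a capped step $(\xi,w)$ as in Proposition \ref{prop.step}. If $\|B_i\xi-w_i\|\le\sigma$, let $h_i=B_i\xi$. Otherwise let $h_i=w_i$ and declare constraint $i$ to be {\em waived}.
\item[3)] Replace $(z,s_i,y_i)$ by
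\[ z^+=z+\xi,\qquad s_i^+=s_i+H_i^{-1/2}h_i,\qquad y_i^+=-\nabla F_i(s_i)-H_i^{1/2}w_i . \]
After $\lceil\Lambda/\eta\rceil$ iterations, output $z$. Until then, return to Step 1.
\end{enumerate}
\medskip

A waived constraint is not deleted. It takes part in later iterations like any other, and loses only the identity $s_i=e_i+A_iz$.

\begin{thm}\label{thm.main}
Assume (\ref{kappa}), and let $0<\Gamma<1$. The output of $\mathtt{lenientIPM}$ satisfies $A_iz\in\intr K_i$ for all but at most $\Gamma m$ indices $i$. The number of iterations is $O(\nu\Lambda^2/\Gamma)$, and the total number of solves is
\begin{equation}\label{bound}
 O\left(\Lambda\,\min\Big\{\Big(\frac{\nu^2m\Lambda}\Gamma\Big)^{1/3},\ \sqrt{\nu m}\Big\}\,\ln^{8/3}(2m)\right),\qquad\text{where }\Lambda=\ln\frac{4\nu\kappa}\Gamma .
\end{equation}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Up to logarithms, (\ref{bound}) is never worse than the classical bound, and it is better once the number of permitted violations exceeds $\sqrt{\nu m}$. For linear inequalities, satisfying 99\% of them takes $\tilde O(m^{1/3})$ solves, and satisfying all but $m^{3/4}$ takes $\tilde O(m^{5/12})$. The bound on the number of iterations depends on neither $m$ nor $n$.

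\item An inhomogeneous system $\lin a_i,x\rin\le b_i$ ($i=1,\dots,m$) needs only half-lines. Suppose $\|a_i\|\le M$ and some solution has $\|x^*\|\le R$. For $z=(x,\tau)$, take the inequalities $(b_i+\epsilon)\tau-\lin a_i,x\rin>0$ with $e_i=\max\{b_i,0\}+\epsilon$, and $m$ copies of $\tau>0$ with $e_i=1$. If $\lambda=1+MR/\epsilon$, then (\ref{kappa}) holds for $z^*=\lambda(x^*,1)$ and $\kappa=\lambda^2$. Running the algorithm with $\Gamma/2$ forces $\tau>0$, and $x/\tau$ satisfies all but $\Gamma m$ of the original inequalities to within $\epsilon$.

\item Cube-root bounds are known for flows and for $\ell_1$ and $\ell_\infty$ regression, at the price of polynomial dependence on $1/\epsilon$ \cite{CKMST,CMMP,CJJ}. With logarithmic dependence they are known for $\ell_p$ regression \cite{AKPS}, and for scaling and quadratic programming with M-matrices \cite{Vla}. We are not aware of an earlier bound of this kind for general linear inequalities, even with violations permitted.

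\item The closest antecedents of the algorithm concern unit-capacity flows. M\k{a}dry \cite{Mad} lengthened interior-point steps by perturbing the few most congested edges. Kathuria, Liu and Sidford \cite{KLS}, and Axiotis, M\k{a}dry and Vladu \cite{AMV}, controlled congestion by adding a steep penalty to the Newton subproblem. We borrow both ideas. Those papers rely on properties of flows to account for the perturbations. Here the accounting comes from (\ref{goal}) and from homogeneity, and so it applies to every conic system.

\item The theorem counts solves, which are the sequential bottleneck. It makes no claim to improve the arithmetic complexity of dense linear programming, where work can be shared across iterations \cite{CLS}. The constants were chosen for ease of checking.
\end{enumerate}

We need two propositions. The first is not new. Its exponent $2/3$ is due to Carmon et al.\ \cite{CJJ}, and the fixed-parameter acceleration follows Doikov \cite{Doi}. We include a proof in the form required here. Fix $B_i=H_i^{1/2}A_i$ with $H_i$ positive definite, let $B\xi:=(B_1\xi,\dots,B_m\xi)$, and let $W\subseteq E$ be the range of $B$.

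\begin{prop}\label{prop.acc}
Let $\Phi(w)=\sum_i\Phi_i(w_i)$ be a $C^3$ function on $E$ such that, everywhere,
\[ I\preceq\nabla^2\Phi\preceq\beta I\qquad\text{and}\qquad|D^3\Phi[h,h,h]|\le2\,\|h\|\,D^2\Phi[h,h]. \]
Let $w^*$ minimize $\Phi$ on $w^0+W^\perp$. Given $r\ge\max\{1,\|w^0-w^*\|\}$ and $0<\zeta\le1$, a point of $w^0+W^\perp$ within distance $\zeta$ of $w^*$ can be computed with $O(r^{2/3}\ell^2)$ solves, where $\ell=\ln(2\beta r/\zeta)$.
\end{prop}

\noindent{\bf Proof:} Consider a function with gradient $g$ and block-diagonal Hessian $D\succ0$. The Newton direction for its restriction to $w^0+W^\perp$ is $D^{-1}(B\xi-g)$, where $\xi$ minimizes $\lin D^{-1}(B\xi-g),B\xi-g\rin$. This costs one solve, as does projecting $g$ onto $W^\perp$. From now on all functions, gradients and Hessians are restricted to $w^0+W^\perp$.

We first bound the cost of approximately minimizing
\[ \Psi_\tau(v):=\tau\Phi(v)+\tfrac12\|v-c\|^2, \]
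where $\tau>0$ and $c\in w^0+W^\perp$. Since $D^2\Psi_\tau[h,h]\ge\|h\|^2$, the function $\Psi_\tau$ is self-concordant. Let $d(\tau)$ be the distance from $c$ to its minimizer. As always for proximal points, $d(\tau)$ is nondecreasing in $\tau$.

Start at $v=c$ with $\tau'=\min\{\tau,1/(8\|\nabla\Phi(c)\|)\}$, so that the decrement for $\Psi_{\tau'}$ is at most $1/8$. We have
\[ \nabla\Psi_{(1+\theta)\tau'}(v)=(1+\theta)\nabla\Psi_{\tau'}(v)-\theta(v-c), \]
and the Hessian grows with $\tau'$. Hence multiplying $\tau'$ by $1+\theta$, where $0\le\theta\le1/(8+8\|v-c\|)$, raises the decrement to at most $1/4$. By (S2), one Newton step returns it to at most $1/8$, and $\|v-c\|\le d(\tau)+1$ throughout. Repeat, with $\theta$ as large as allowed, until $\tau'=\tau$. Further Newton steps at least halve the decrement, and $\|\nabla\Psi_\tau\|$ is at most $\sqrt{1+\tau\beta}$ times the decrement. Thus for $0<\zeta'\le1$, we reach $\|\nabla\Psi_\tau(v)\|\le\zeta'$ using
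\begin{equation}\label{prox}
 O\Big((1+d(\tau))\ln\big(2+\tau\|\nabla\Phi(c)\|\big)+\ln\frac{2+\tau\beta}{\zeta'}\Big)\quad\text{solves.}
\end{equation}

Now let
\[ \gamma=\tfrac12r^{-2/3},\qquad T=\lceil\gamma^{-1}\ln(8\beta r^2/\zeta^2)\rceil,\qquad a_t=\beta^{-1}(1-\gamma)^{-t},\qquad v_0=u_0=w^0 . \]
For $t=0,\dots,T-1$, let $c_t=(1-\gamma)v_t+\gamma u_t$. Obtain $v_{t+1}$ by the procedure above, with $c=c_t$, $\tau=\gamma^2a_{t+1}$ and $\zeta'=\gamma/T$. Then let $u_{t+1}=u_t+(v_{t+1}-c_t)/\gamma$.

The point $\hat v=(1-\gamma)v_t+\gamma w^*$ satisfies $\hat v-c_t=\gamma(w^*-u_t)$ and $\hat v-v_{t+1}=\gamma(w^*-u_{t+1})$. By strong convexity,
\[ \Psi_\tau(v_{t+1})+\tfrac12\|\hat v-v_{t+1}\|^2\le\Psi_\tau(\hat v)+\tfrac\gamma T\|\hat v-v_{t+1}\| . \]
Divide by $\gamma^2$ and use $\Phi(\hat v)\le(1-\gamma)\Phi(v_t)+\gamma\Phi(w^*)$. For $\mathcal E_t:=a_t(\Phi(v_t)-\Phi(w^*))+\frac12\|u_t-w^*\|^2$, the result is
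\[ \mathcal E_{t+1}+\tfrac12\|u_{t+1}-u_t\|^2\le\mathcal E_t+\tfrac1T\|u_{t+1}-w^*\| . \]
Since $\mathcal E_0\le r^2$, the number $\bar r=\max_t\|u_t-w^*\|$ satisfies $\frac12\bar r^2\le r^2+\bar r$. Therefore $\bar r\le3r$, and
\begin{equation}\label{energy}
 \mathcal E_T+\tfrac12\sum_{t<T}\|u_{t+1}-u_t\|^2\le4r^2 .
\end{equation}
In particular $\|v_T-w^*\|^2\le2(\Phi(v_T)-\Phi(w^*))\le8r^2/a_T\le\zeta^2$.

It remains to count. Since $v_{t+1}=(1-\gamma)v_t+\gamma u_{t+1}$, each $c_t$ is a convex combination of $u_0,\dots,u_t$, and so $\|\nabla\Phi(c_t)\|\le3\beta r$. Also $a_T\le e^{2\gamma T}$. Both logarithms in (\ref{prox}) are thus $O(\ell)$. In round $t$ we have $d(\tau)\le\gamma\|u_{t+1}-u_t\|+\zeta'$. By (\ref{energy}) and Cauchy--Schwarz, the total number of solves is $O(\ell(T+\gamma r\sqrt T))=O(r^{2/3}\ell^2)$. \hfill$\Box$

\begin{prop}\label{prop.step}
If $\rho$ satisfies
\begin{equation}\label{inv}
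 \max_i\|\rho_i\|\le\delta\qquad\text{and}\qquad\|\rho\|\le4\sigma\sqrt m,
\end{equation}
then a capped step can be computed with $O\big((\sigma^2m)^{1/3}\ln^{8/3}(2m)\big)$ solves.
\end{prop}

\noindent{\bf Proof:} Condition (C1) says that $w\in-\rho+W^\perp$. The Newton step minimizes $\frac12\|w\|^2$ on this affine space, and we add a steep wall in each block. Let $a=\frac4\delta\ln\frac{4m}{\delta\sigma^2}=O(\ln(2m))$, and define
\[ N(w_i)=\sqrt{\delta^2+\|w_i\|^2},\qquad\psi(t)=m\ln\big(1+e^{a(t-2\delta)}\big),\qquad\Phi(w)=\tfrac12\|w\|^2+\sum_i\psi(N(w_i)). \]
If $\|w_i\|\le\delta$, then $N(w_i)\le\frac32\delta$. Using $a\ge1$ and $ae^{-a\delta/4}\le4/\delta$, we then have
\begin{equation}\label{flat}
 \max\{\psi(N(w_i)),\,\psi'(N(w_i))\}\le mae^{-a\delta/2}\le\sigma^2 .
\end{equation}

Next we bound derivatives. Direct calculation gives $0<\psi'\le ma$, $0<\psi''\le a\psi'$ and $|\psi'''|\le a\psi''$. Let $N',N'',N'''$ be the derivatives of $N$ along a direction $h_i$. Then $|N'|\le\|h_i\|$ and $0\le N''\le\|h_i\|^2/\delta$. Since $N^2$ is quadratic, $N'''=-3N'N''/N$. The second derivative of $\psi\circ N$ is $\psi''N'^2+\psi'N''$, and its third derivative satisfies
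\[ |\psi'''N'^3+3\psi''N'N''+\psi'N'''|\le3(a+\tfrac1\delta)\,\|h_i\|\,(\psi''N'^2+\psi'N''). \]
Thus, with $\beta=1+ma^2+ma/\delta$ and $L=\frac32(a+\frac1\delta)$,
\[ I\preceq\nabla^2\Phi\preceq\beta I\qquad\text{and}\qquad|D^3\Phi[h,h,h]|\le2L\,\|h\|\,D^2\Phi[h,h]. \]

Let $w^*$ minimize $\Phi$ on $-\rho+W^\perp$, so that $\nabla\Phi(w^*)\in W$. By (\ref{inv}) and (\ref{flat}),
\[ \Phi(w^*)\le\Phi(-\rho)\le9\sigma^2m . \]
Hence $\|w^*\|^2\le18\sigma^2m$. Since $\psi(2\delta)=m\ln2>9\sigma^2m$, we also have $\|w_i^*\|\le2\delta$ for every $i$. At most $18\sigma^2m/\delta^2$ indices have $\|w_i^*\|>\delta$. For each of the others, (\ref{flat}) gives
\begin{equation}\label{close}
 \|\nabla\Phi(w^*)_i-w_i^*\|\le\sigma^2\le\sigma/2 .
\end{equation}

We have $\|w^*+\rho\|\le9\sigma\sqrt m$. Apply Proposition \ref{prop.acc} to the function $v\mapsto L^2\Phi(v/L)$, with $w^0=-L\rho$, $r=1+9L\sigma\sqrt m$ and $\zeta=\sigma/(4\beta)$. After dividing by $L$, we have $w\in-\rho+W^\perp$ with $\|w-w^*\|\le\sigma/(4\beta)$. Because $\sigma^2m\ge10^{-10}$, the cost is as claimed. Conditions (C1) and (C2) hold.

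One more solve gives $\xi$ for which $B\xi$ is the projection of $\nabla\Phi(w)$ onto $W$. Then $\|B\xi-\nabla\Phi(w^*)\|\le\beta\|w-w^*\|\le\sigma/4$. Every index satisfying (\ref{close}) therefore has $\|B_i\xi-w_i\|\le\sigma$, which proves (C3). \hfill$\Box$
\medskip

\noindent{\bf Proof of Theorem \ref{thm.main}:} We first show by induction that the points $s_i$ stay in $\intr K_i$ and that (\ref{inv}) holds in every iteration. Let $r_i:=\|y_i+\nabla F_i(s_i)\|_{s_i}^*$. By (S3),
\[ \|\rho_i\|=\big\|(1-\eta)(y_i+\nabla F_i(s_i))+\eta\nabla F_i(s_i)\big\|_{s_i}^*\le r_i+\sigma . \]
Initially $r_i=0$, so (\ref{inv}) holds in the first iteration.

Suppose it holds in some iteration. Whether or not constraint $i$ is waived, $\|h_i-w_i\|\le\sigma$. Hence $\|s_i^+-s_i\|_{s_i}=\|h_i\|\le3\delta+\sigma\le1/8$, and $s_i^+\in\intr K_i$. Write
\[ y_i^++\nabla F_i(s_i^+)=\big[\nabla F_i(s_i^+)-\nabla F_i(s_i)-H_i(s_i^+-s_i)\big]+H_i^{1/2}(h_i-w_i). \]
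By (S1),
\[ r_i^+\le\frac{\|h_i\|^2}{(1-\|h_i\|)^2}+\frac\sigma{1-\|h_i\|}\le\tfrac8{49}\|h_i\|+\tfrac87\sigma\le\tfrac16\|w_i\|+\tfrac43\sigma . \]
In the next iteration, therefore, $\|\rho_i^+\|\le\frac16\|w_i\|+\frac73\sigma$. By (C2), we get $\|\rho_i^+\|\le\frac\delta2+\frac73\sigma\le\delta$ and $\|\rho^+\|\le(1+\frac73)\sigma\sqrt m\le4\sigma\sqrt m$. The induction is complete, and it shows that $r_i\le\delta$ always.

Next we count the waived constraints. By (C3), each iteration waives at most $16200\,\eta^2\nu m$ of them. If $\eta=10^{-5}/\sqrt{\nu m}$, this is less than $1$, and none is ever waived. Otherwise $\eta=10^{-5}\Gamma/(\nu\Lambda)$. There are at most $2\Lambda/\eta$ iterations, so the total is at most $32400\,\Lambda\eta\nu m\le\Gamma m/2$. Every constraint that is never waived satisfies $s_i=e_i+A_iz$.

We now measure progress. The definition of $\rho_i$ gives $y_i^+=(1-\eta)y_i-H_i^{1/2}(w_i+\rho_i)$. By (C1),
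\[ \sum_iA_i^Ty_i^+=(1-\eta)\sum_iA_i^Ty_i , \]
the sums including the waived constraints. Initially $\lin y_i,A_iz^*\rin\le\kappa\lin y_i,e_i\rin\le\kappa\nu$, by (\ref{kappa}) and (S3). At termination, then,
\[ \sum_i\lin y_i,A_iz^*\rin\le e^{-\Lambda}m\kappa\nu=\Gamma m/4 . \]
On the other hand, (S3) and $r_i\le\frac12$ imply $\lin y_i,h\rin\ge\frac12\|h\|_{s_i}$ for all $h\in K_i$. By (\ref{kappa}), it follows that $\lin y_i,A_iz^*\rin\ge\lin y_i,e_i\rin\ge\frac12\|e_i\|_{s_i}$. So $\sum_i\|e_i\|_{s_i}\le\Gamma m/2$, and at most $\Gamma m/2$ indices have $\|e_i\|_{s_i}\ge1$. If $i$ is not among these and was never waived, (S1) gives
\[ A_iz=s_i-e_i\in\intr K_i . \]

Finally, by Proposition \ref{prop.step}, the number of solves is
\[ O\Big(\frac\Lambda\eta(\eta^2\nu m)^{1/3}\ln^{8/3}(2m)\Big)=O\Big(\Lambda\Big(\frac{\nu m}\eta\Big)^{1/3}\ln^{8/3}(2m)\Big). \]
Substituting the value of $\eta$ yields (\ref{bound}). \hfill$\Box$

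\section{{\bf Sampling}}\label{sampling}

We return to convex functions $f_\omega$ and an arbitrary distribution $P$, with $\omega\mapsto f_\omega(x)$ measurable for each $x$. Let $X_\Omega$ be the set of points satisfying all of the constraints $f_\omega(x)\le0$. We assume numbers $M$ and $R$ are known such that $X_\Omega$ contains a point $x^*$ with $\|x^*\|\le R$, and such that every $f_\omega$ is $M$-Lipschitz on the ball $\mathcal B:=\{x\mid\|x\|\le2R\}$. In place of subgradients we rely on the following.

\begin{quote}
{\bf Barrier Assumption:} For each $\omega$, a self-concordant barrier with parameter at most $\nu$ is available for the set
\[ Q_\omega:=\{(x,t)\mid\|x\|<2R\text{ and }f_\omega(x)<t\}. \]
\end{quote}

The usual logarithmic barriers give $\nu=2$ when $f_\omega$ is affine or convex quadratic, and $\nu=3$ when it is the Euclidean norm of an affine map plus an affine function. They give $\nu=q+1$ when $f_\omega$ is a maximum of $q$ affine functions, or the largest eigenvalue of a symmetric $q\times q$ matrix depending affinely on $x$.

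Let $K_\omega$ be the closure of $\{(\tau x,\tau t,\tau)\mid(x,t)\in Q_\omega,\ \tau>0\}$. This cone contains no line. By \cite[Prop.~5.1.4]{NN}, there are absolute constants $C_1,C_2$ such that if $F$ is the barrier for $Q_\omega$, then $C_1(F(x/\tau,t/\tau)-C_2\nu\ln\tau)$ is a logarithmically homogeneous self-concordant barrier for $K_\omega$, with parameter $C_1C_2\nu$.
\medskip

\noindent$\mathtt{sampledIPM}$ (Sampled Interior-Point Method)
\begin{enumerate}
\item[0)] Input: $M$, $R$, $\nu$, $\epsilon$, $\Gamma$, $\alpha$.
\item[1)] Let $m=\big\lceil\frac8\Gamma\big(n\ln\frac{17MR}\epsilon+\ln\frac1\alpha\big)\big\rceil$, and draw $\omega_1,\dots,\omega_m$ independently from $P$.
\item[2)] Run $\mathtt{lenientIPM}$ in the variable $z=(x,\tau)$, with $\Gamma/2$ in place of $\Gamma$ and with
\[ K_i=K_{\omega_i},\qquad A_i(x,\tau)=(x,\tfrac\epsilon2\tau,\tau),\qquad e_i=(0,2MR,1),\qquad\kappa=12MR/\epsilon . \]
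\item[3)] Output $\hat x=x/\tau$.
\end{enumerate}

\begin{thm}\label{thm.sample}
Let $M$ and $R$ be as above, and suppose the Barrier Assumption holds. Let $0<\epsilon\le MR$ and $0<\Gamma,\alpha<1$. With probability at least $1-\alpha$, the output of $\mathtt{sampledIPM}$ satisfies $P\{\omega\mid f_\omega(\hat x)\le\epsilon\}\ge1-\Gamma$. For every sample, the number of solves is
\[ O\left(\Big(\frac\nu\Gamma\Big)^{2/3}\Big(n\bar\Lambda+\ln\frac1\alpha\Big)^{1/3}\bar\Lambda^{4/3}\ln^{8/3}m\right),\qquad\text{where }\bar\Lambda=\ln\frac{3\nu MR}{\epsilon\Gamma}. \]
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The bound is $\tilde O(n^{1/3}(\nu/\Gamma)^{2/3})$. Ignoring logarithms, it improves on applying a standard interior-point method to the sample when $\Gamma>\nu/n$. For linear inequalities it improves on the $\tilde O(\sqrt n)$ of Lee and Sidford \cite{LS} when $\Gamma>n^{-1/4}$.

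\item The method of \cite{RZ} needs only function values and subgradients, does not need to know $M$ or $R$, and has much cheaper iterations. What is gained here is that $MR/\epsilon$ appears only inside logarithms.

\item Suppose the Growth Assumption of \cite{RZ} holds on our ball. That is, for some $\mu,\Delta>0$ and $d\ge1$, every $x\in\mathcal B\setminus X_\Omega$ satisfies $P\{\omega\mid f_\omega(x)\ge\mu\,\dist(x,X_\Omega)^d\}\ge\Delta$. Take $\Gamma=\Delta/2$. As observed there, this event must then meet the event in (\ref{goal}), which gives $\dist(\hat x,X_\Omega)\le(\epsilon/\mu)^{1/d}$. For fixed $\nu$, $\Delta$ and $d$, we thus approach the set where {\em all} constraints hold using $\tilde O(n^{1/3})$ solves. The growth constant $\mu$ now enters polylogarithmically.

\item The passage from the sample to $P$ is a standard covering argument, as in Luedtke and Ahmed \cite{LA}.
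\end{enumerate}

\noindent{\bf Proof of Theorem \ref{thm.sample}:} Since $f_\omega(0)\le MR$, we have $e_i\in\intr K_i$. To verify (\ref{kappa}), let $\lambda=6MR/\epsilon\ge6$ and $z^*=\lambda(x^*,1)$. Then $\kappa=2\lambda$, and
\[ A_iz^*-e_i=(\lambda x^*,\,MR,\,\lambda-1),\qquad\kappa e_i-A_iz^*=(-\lambda x^*,\,(4\lambda-3)MR,\,\lambda). \]
The points $\frac\lambda{\lambda-1}x^*$ and $-x^*$ lie in the interior of $\mathcal B$. The Lipschitz condition gives $f_\omega(\frac\lambda{\lambda-1}x^*)\le\frac{MR}{\lambda-1}$ and $f_\omega(-x^*)\le2MR\le\frac{4\lambda-3}\lambda MR$. Hence both vectors are in $K_i$.

Theorem \ref{thm.main} now gives the bound on the number of solves. It also gives $(x,\frac\epsilon2\tau,\tau)\in\intr K_i$ for all but at most $\Gamma m/2$ indices. At least one such inclusion holds, so $\tau>0$ and $\hat x\in\mathcal B$. Moreover, $f_{\omega_i}(\hat x)<\epsilon/2$ for all but at most $\Gamma m/2$ indices.

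Before sampling, fix a set $\mathcal N\subset\mathcal B$ of at most $(17MR/\epsilon)^n$ points such that each point of $\mathcal B$ is within distance $\epsilon/(4M)$ of $\mathcal N$. Call $x'\in\mathcal N$ {\em bad} if $P\{\omega\mid f_\omega(x')>3\epsilon/4\}>\Gamma$. For a bad point $x'$, Chernoff's inequality shows that, except with probability $e^{-\Gamma m/8}$, more than $\Gamma m/2$ samples have $f_{\omega_i}(x')>3\epsilon/4$. By the choice of $m$, with probability at least $1-\alpha$ this happens for all bad points at once.

Assume it does, and let $x'\in\mathcal N$ be nearest to $\hat x$. Then $f_{\omega_i}(x')<3\epsilon/4$ for all but at most $\Gamma m/2$ indices, so $x'$ is not bad. Since $f_\omega(\hat x)>\epsilon$ implies $f_\omega(x')>3\epsilon/4$, we conclude that $P\{\omega\mid f_\omega(\hat x)>\epsilon\}\le\Gamma$. \hfill$\Box$

\section{{\bf Optimality}}\label{optimality}

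The number of iterations of $\mathtt{lenientIPM}$ is bounded independently of $m$, so one might hope that some algorithm does nearly as well in the number of solves. We show that no deterministic algorithm built on solves does.

Let $A$ be an unknown $m\times n$ matrix with orthonormal columns, and consider the inequalities $(Az)_i>0$. An algorithm learns about $A$ by making {\em calls} of two kinds.
\begin{itemize}
\item A solve: it chooses positive weights $d\in\R^m$ and a vector $b\in\R^m$. It receives the minimizer $\xi$ of $\sum_id_i((A\xi)_i-b_i)^2$, together with $A\xi$.
\item A product: it chooses $\xi$ and receives $A\xi$.
\end{itemize}
The product $A^Tb$ is also available, being a solve with unit weights. Between calls the algorithm may do any deterministic computation.

\begin{thm}\label{thm.lower}
Let $T,k,m,n$ be positive integers with $k\ge200T$, $m\ge10kT$ and $T+2\le n\le m-T$. For every deterministic algorithm making at most $T$ calls, there is an $m\times n$ matrix $A$ with orthonormal columns such that
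\begin{itemize}
\item some $z^*$ satisfies $1\le(Az^*)_i\le4me^{5T/\sqrt k}$ for all $i$, and yet
\item the output $z$ of the algorithm has $(Az)_i=0$ for more than $m/2$ indices $i$.
\end{itemize}
In particular, taking $k=200T^2$, if $m\ge2000\,T^3$ then $T$ calls do not suffice to satisfy half of the inequalities, even when (\ref{kappa}) holds with $e_i=1$ and $\kappa=6m$.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item For half-lines, $\mathtt{lenientIPM}$ is an algorithm of this kind. When $\kappa=6m$ and $\Gamma\le1/2$ is fixed, it makes $O(m^{1/3}\ln^4m)$ calls. The two bounds agree up to the factor $\ln^4m$.

\item The failure does not hinge on strictness of the inequalities. The constraints $f_i(z):=1-(Az)_i\le0$ are feasible, and at the output more than half of them have $f_i(z)=1$.

\item Todd and Ye \cite{TY} proved a cube-root lower bound on the iterations that long-step primal-dual methods need to reduce the duality gap. Theorem \ref{thm.lower} places no restriction on how weights and right-hand sides are chosen. Its proof uses a resisting oracle, in the tradition of Nemirovski and Yudin \cite{NY}.

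\item The theorem does not cover randomized algorithms, or algorithms that inspect the entries of $A$. Nor does it show that the powers of $\Gamma$ and $\nu$ in (\ref{bound}) are optimal.
\end{enumerate}

The oracle will answer each solve while exposing only $O(k)$ new coordinates. To justify its answer, it commits to one new linear equation on the range of $A$. The equation will have a large coefficient of each sign, so that a positive vector can be adjusted to satisfy it at little cost.

For a finite set $S$ and a subset $C\subseteq S$, say that $y\in\R^S$ is {\em spiked in $C$} if there are $h>0$ and indices $i^+,i^-\in C$ with
\[ y_{i^+}\ge h,\qquad y_{i^-}\le-h,\qquad|y_i|\le3h\ \ (i\in C),\qquad|y_i|\le5h/\sqrt k\ \ (i\in S\setminus C). \]

\begin{prop}\label{prop.sparse}
Assume $k\ge200T$ and $|S|\ge3k$. Let $D=\mathrm{diag}(d)$ be positive definite on $\R^S$, let $G$ be positive semidefinite with rank at most $T-1$, and let $c\in\R^S$. Then there are a set $C\subseteq S$ with $|C|\le4k$, and a vector $v$ supported on $C$, such that
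\[ y:=c-(D+G)v \]
is orthogonal to $v$ and is either zero or spiked in $C$.
\end{prop}

\noindent{\bf Proof:} We first find a sparse vector whose residual is flat. For $g\in\R^S$, let $\theta=\theta(g)$ be the $(3k)$-th largest of the numbers $|g_i|$. Let $\mathcal X(g)$ be the set of maximizers of $\sum_i\chi_i|g_i|$ over $\{\chi\in[0,1]^S\mid\sum_i\chi_i=3k\}$. Each such $\chi$ has $\chi_i=1$ when $|g_i|>\theta$, and $\chi_i=0$ when $|g_i|<\theta$. Let $V(g)$ be the set of vectors with coordinates
\begin{equation}\label{soft}
 v_i=\frac{\chi_i}{d_i}\,\mathrm{sign}(g_i)\max\{|g_i|-\tfrac\theta2,\,0\},\qquad\text{where }\chi\in\mathcal X(g).
\end{equation}
The correspondence $V$ has a closed graph and nonempty convex values. Every $v\in V(g)$ satisfies $\lin g,v\rin\ge0$ and $\|D^{1/2}v\|\le\|D^{-1/2}g\|$.

We claim that some $v^0$ satisfies $v^0\in V(c-Gv^0)$. For $\varrho>0$, apply Kakutani's theorem on the set $\{v\mid\|D^{1/2}v\|\le\varrho\}$ to the correspondence
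\[ v\mapsto\frac\varrho{\max\{\varrho,\|D^{-1/2}g\|\}}\,V(g),\qquad\text{where }g=c-Gv . \]
A fixed point satisfies $\lin g,v\rin\ge0$, that is, $\lin Gv,v\rin\le\lin c,v\rin$. Thus $\|Gv\|$ is at most a constant times $\sqrt\varrho$, the constant depending only on $D,G,c$. For large $\varrho$ we therefore have $\|D^{-1/2}g\|\le\varrho$, so the scalar factor is $1$. This proves the claim.

Fix $g=c-Gv^0$. The vectors $\chi\in\mathcal X(g)$ for which (\ref{soft}) gives the same value of $Gv$ form a nonempty polytope. It is cut out of a face of the cube by at most $T$ independent equations. Replacing $v^0$ by the vector given by a vertex, we may assume $\chi$ has at most $T$ fractional entries. Let $C$ be the support of $\chi$, and let $C':=\{i\mid\chi_i=1\}$. Then $|C|\le4k$ and $|C'|\ge2k$. By (\ref{soft}), the residual $y^0:=g-Dv^0$ satisfies
\[ |y_i^0|\le\theta\ \text{ and }\ v_i^0y_i^0\ge0\quad(i\in S),\qquad\qquad v_i^0y_i^0\ge\frac{\theta^2}{4d_i}\quad(i\in C'). \]
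If $\theta=0$, then $y^0=0$ and we are done. Assume $\theta>0$.

We now spend the surplus $\lin v^0,y^0\rin$ on creating spikes. Let $J$ consist of $k$ indices in $C'$ having the largest weights, and let $\bar d=\min_{i\in J}d_i$. At least $k$ other indices in $C'$ have $d_i\le\bar d$, so
\begin{equation}\label{surplus}
 \lin v^0,y^0\rin\ge\frac{k\theta^2}{4\bar d}.
\end{equation}
Consider the vectors $q$ supported on $J$ for which $GD^{-1}q=0$ and $\lin v^0-D^{-1}y^0,q\rin=0$. They form a subspace $\mathcal Q$ of codimension at most $T$ in $\R^J$. The squared distances from the $k$ coordinate vectors of $\R^J$ to $\mathcal Q$ sum to this codimension. Since $k\ge200T$, two of the coordinate vectors, with indices $i^+$ and $i^-$, are within distance $0.1$ of $\mathcal Q$. Let $q$ be the projection of their difference onto $\mathcal Q$. Then
\[ q_{i^+}\ge0.8,\qquad q_{i^-}\le-0.8,\qquad\max_i|q_i|\le1.2,\qquad\|q\|^2\le2 . \]
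For $v=v^0-\lambda D^{-1}q$ we have $y=y^0+\lambda q$ and
\[ \lin v,y\rin=\lin v^0,y^0\rin-\lambda^2\lin D^{-1}q,q\rin . \]
Choose $\lambda>0$ to make this zero. Since $\lin D^{-1}q,q\rin\le2/\bar d$, inequality (\ref{surplus}) gives $\lambda\ge\theta\sqrt{k/8}\ge5\theta$. Consequently $y_{i^+}\ge0.6\lambda$, $y_{i^-}\le-0.6\lambda$, and $|y_i|\le1.4\lambda$ for all $i$. Outside $C$ we have $|y_i|\le\theta\le\lambda\sqrt{8/k}$. So $y$ is spiked in $C$, with $h=0.6\lambda$. \hfill$\Box$
\medskip

\noindent{\bf Proof of Theorem \ref{thm.lower}:} The oracle begins by exposing $T+1$ arbitrary coordinates. Let $S_0$ be the set of the others. After $j$ solves it holds sets $S_0\supseteq S_1\supseteq\dots\supseteq S_j$ of unexposed coordinates, and vectors $y^1,\dots,y^j\in\R^m$. For each $l$, the set $C_l:=S_{l-1}\setminus S_l$ has at most $4k$ elements. The vector $y^l$ is supported on $S_{l-1}$, where it is either zero or spiked in $C_l$. Since $T+1+4kT<5kT\le m/2$, we always have $|S_j|>m/2\ge3k$. Define
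\[ L_j:=\{u\in\R^m\mid\lin y^l,u\rin=0\text{ for }l\le j\},\qquad U_j:=\{u\in L_j\mid u_i=0\text{ for }i\in S_j\}. \]
The spaces $L_j$ decrease, and $\dim L_j\ge m-T$. The spaces $U_j$ increase, because $y^{j+1}$ is supported on $S_j$, and $\dim U_j\ge T+1$.

The oracle also holds a linear isometry $A$ from a subspace $Z\subseteq\R^n$ into $U_j$. Initially $Z=\{0\}$, and each call raises $\dim Z$ by at most one.

To answer a product at $\xi$, the oracle extends $A$ isometrically to $Z+\R\xi$, keeping its range in $U_j$, and returns $A\xi$. This is possible whenever $\dim Z\le T$.

Now consider a solve with data $(d,b)$, made after $j\le T-1$ earlier solves. Every $v\in\R^{S_j}$ extends to a vector in $L_j$. Indeed, for $l=j,j-1,\dots,1$ in turn, the equation $\lin y^l,u\rin=0$ can be met by choosing the coordinates in $C_l$. We may therefore define
\[ \varphi(v):=\min\Big\{\tfrac12\sum_{i=1}^md_i(u_i-b_i)^2\ \Big|\ u\in L_j,\ u|_{S_j}=v\Big\}. \]
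The contribution of the exposed coordinates is a convex quadratic function of the $j$ numbers $\lin y^l|_{S_j},v\rin$. Hence, up to an additive constant,
\[ \varphi(v)=\tfrac12\lin(D+G)v,v\rin-\lin c,v\rin , \]
where $D=\mathrm{diag}(d|_{S_j})$ and $G$ is positive semidefinite with rank at most $j$.

Take $C,v,y$ from Proposition \ref{prop.sparse}, noting that $y=-\nabla\varphi(v)$. Let $S_{j+1}=S_j\setminus C$, and let $y^{j+1}$ be $y$ extended by zeros. Let $u$ attain the minimum defining $\varphi(v)$. Since $v$ is supported on $C$ and is orthogonal to $y$, we have $u\in U_{j+1}$. For any $u'\in L_{j+1}$, the restriction $v'=u'|_{S_j}$ is also orthogonal to $y$, so
\[ \tfrac12\sum_id_i(u_i'-b_i)^2\ge\varphi(v')\ge\varphi(v)-\lin y,v'-v\rin=\varphi(v). \]
Thus $u$ minimizes the weighted sum of squares over $L_{j+1}$, and hence over every subspace of $L_{j+1}$ that contains $u$. The oracle extends $A$ isometrically, by at most one dimension, so that its range contains $u$. It returns $A^{-1}u$ and $u$.

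When the algorithm outputs $z$, the oracle treats $z$ as one more product. Let $j$ now be the total number of solves. Then $Az\in U_j$, so $Az$ vanishes on $S_j$, which has more than $m/2$ elements.

We next construct a positive vector $p\in L_j$. Start with all coordinates equal to $1$. For $l=j,j-1,\dots,1$ in turn, if $\lin y^l,p\rin\ne0$, make it zero by increasing one coordinate of $p$, at whichever of the two spikes of $y^l$ has the opposite sign. This does not disturb the equations already met, whose supports miss $C_l$. Let $\pi_l$ be the sum of the final coordinates of $p$ over $S_l$. The increase made at stage $l$ is at most $3|C_l|+5\pi_l/\sqrt k$, and so
\[ \pi_{l-1}\le\Big(1+\frac5{\sqrt k}\Big)\pi_l+4|C_l| . \]
Since $\pi_j=|S_j|$, we obtain $\pi_0\le4me^{5T/\sqrt k}$. Every coordinate of $p$ lies between $1$ and this bound.

Finally, $\dim Z\le T+1<n\le\dim L_j$. So $A$ extends to an isometry from all of $\R^n$ into $L_j$ whose range contains $p$. This is a matrix with orthonormal columns, and every answer the oracle gave is correct for it. Being deterministic, the algorithm outputs $z$ when run on this matrix. Taking $z^*=A^Tp$ finishes the proof. \hfill$\Box$

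\end{document}
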